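# POSTERIOR JUMPS OF SIGNED LÉVY RANDOM FIELDS WITH A GAUSSIAN KERNEL: QUADRATURE BELOW THE CAUCHY INDEX

Claude

*Autonomous unpublished manuscript*

We ask which kernels a Lévy random field posterior actually uses. The setting is Gaussian regression with a regular design on an interval, and a Gaussian kernel of fixed bandwidth with centers in $[-1,1]$. The true mixing density is continuous and may change sign at finitely many simple interior zeros. For symmetric Lévy densities of order $|u|^{-1-\alpha}$ with $0\le\alpha<1$ and a mild tail condition, a posterior draw consists of $(1+o(1))N$ leading jumps, where $N=\log n/(4\log\log n)$, and a remainder of vanishing total variation. All but $o(N)$ of the leading jumps have the asymptotic spacings and weights of a Gauss quadrature rule. For symmetric stable fields with $1\le\alpha<2$ this fails: the number of jumps above any level $o(1/N)$ is asymptotic to its prior mean, which is much larger than $N$.

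*AMS subject classifications:* Primary 62G20; secondary 60G57, 41A55.

*Keywords and phrases:* Bayesian; Lévy random fields; Gauss quadrature; arcsine law; nonparametric regression.

## 1. Introduction.

A Lévy random field prior represents a regression function as $\theta(x)=\sum_ju_jK(x,\omega_j)$, where the jumps $(u_j,\omega_j)$ form a Poisson process. Pillai and Wolpert [2008] study posterior consistency for these priors. They allow signed coefficients, and they distinguish fields whose coefficients are absolutely summable from those that need compensation. Wolpert *et al.* [2011] develop the methodology, and Naulet and Barat [2018] obtain contraction rates for symmetric gamma fields.

These results concern the function $\theta$. The motivation for the models, however, is a sparse *representation* of $\theta$. We therefore ask how many kernels the posterior uses, where it puts them, and whether the distinction between summable and compensated fields survives conditioning on data.

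We answer this for a Gaussian kernel of fixed bandwidth and a true function $\int_{-1}^1K(x,\omega)g(\omega)\,d\omega$, under the assumptions of Section 2. For symmetric gamma fields, and symmetric stable fields of index $\alpha<1$, the posterior creates about $N=\log n/(4\log\log n)$ leading jumps. Writing their locations as $\cos t_j$, all but $o(N)$ of them satisfy

$$t_{j+1}-t_j=\frac{\pi+o(1)}N,\qquad u_j=\frac{\pi g(\cos t_j)\sin t_j+o(1)}N .$$

These are the asymptotic spacings and coefficients of the Gauss–Legendre rule for the true integral. In particular, the locations follow the arcsine law, whatever $g$ and the prior intensity of locations may be. For symmetric stable fields with $\alpha\ge1$ there is no such group of $N$ leading jumps. Within the stable family, the transition is exactly at the boundary of absolute summability.

The closest earlier work concerns mixtures of probability densities. There, moment matching and quadrature are used to build approximations and estimators [Lindsay 1989, Ghosal and van der Vaart 2001, Wu and Yang 2020]. Polyanskiy and Wu [2020] show that the nonparametric maximum likelihood estimator of a Gaussian mixture with subgaussian mixing law has $O(\log n)$ atoms. Ohn and Lin [2023] and Ascolani [2026] study posterior mixing measures when the truth is a finite mixture. All of these mixing measures are positive. In our problem, jumps of opposite signs can cancel, so the data do not bound their sizes, and infinitely many small jumps compete with the large ones.

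Our main tool compares two determinants. A Hankel determinant of moments, which the data control, is a sum of terms $\Delta^2\prod u_j$ over sets of $N$ jumps, where $\Delta$ is a Vandermonde determinant. The map from those jumps to $2N$ moments has Jacobian $\Delta^4\prod u_j$, as in Karlin and Shapley [1953]. Comparing the two locates a prior probability of size $\exp\{-O(N^2\log N)\}$ to within a factor $e^{O(N)}$, which is accurate enough to count jumps.

Section 2 sets out the model. Section 3 proves the prior mass estimates, and Section 4 deduces the main theorems. Section 5 gives examples. Four technical lemmas are proved in the Appendix.

## 2. Kernel Model.

Let $\mathcal X$ be a nondegenerate compact interval, $\Omega=[-1,1]$, and $K(x,\omega)=\exp\{-(x-\omega)^2/2h^2\}$ with $h>0$ fixed.

### 2.1. *Lévy Random Measures.*

Let $\{(u_j,\omega_j)\}$ be a Poisson process with intensity $\nu(du\,d\omega)=\rho(u,\omega)\,du\,d\omega$, where $\rho$ is even in $u$. Set $\mathcal L=\sum u_j\delta_{\omega_j}$, and write $\Pi$ and $\mathbb E$ for its law and expectation. We assume one of two conditions, corresponding to finite and infinite total variation.

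**Condition F:** For some $0\le\alpha<1$, the function $|u|^{1+\alpha}\rho(u,\omega)$ is bounded, and is bounded away from zero on $\{0<|u|\le T\}\times\Omega$ for every $T$. Also $\int_{|u|>1}|u|^c\,d\nu<\infty$ for some $c>0$.

**Condition I:** For some $1\le\alpha<2$, $\rho(u,\omega)=\gamma(\omega)|u|^{-1-\alpha}$, with $\gamma$ bounded away from $0$ and $\infty$.

Under Condition I, $\mathcal L$ is the limit of its truncations to $\{|u|>\epsilon\}$. In both cases $t\mapsto\mathcal L([-1,t])$ is càdlàg. With $\|\tau\|_*\equiv\sup_t|\tau([-1,t])|$, integration by parts gives

$$\Big|\int\psi\,d\tau\Big|\le\|\tau\|_*\big(\|\psi\|_\infty+\|\psi'\|_1\big).\tag{2.1}$$

For a finite set $S$ of jumps, $\mathcal L\setminus S$ denotes $\mathcal L$ with those jumps deleted. The Mecke formula [Last and Penrose 2018, Theorem 4.4] states that for $H\ge0$ and $\zeta\sim\Pi$,

$$\mathbb E\sum_{|S|=k}H(S,\mathcal L\setminus S)=\int_{\omega_1<\dots<\omega_k}\mathbb E\,H(S,\zeta)\,\nu^{k}(dS).\tag{2.2}$$

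### 2.2. *Regression with Gaussian Errors.*

We observe $Y_i=\int K(x_i,\omega)\mathcal L(d\omega)+e_i$ for $i\le n$, with independent $N(0,\sigma^2)$ errors. Under the true law $\mathbb P_0$ we have $\sigma=\sigma_0$, and $\mathcal L$ is replaced by $\mu_0(d\omega)=g(\omega)\,d\omega$. The following assumptions hold throughout.

1. The empirical distribution function of the $x_i$ is uniformly within $O(n^{-c})$, for some $c>0$, of a distribution function whose density is bounded away from $0$ and $\infty$ on $\mathcal X$.
2. Either $\sigma_0$ is known, or $\log\sigma$ has an independent prior whose density is bounded, and is bounded away from zero near $\log\sigma_0$.
3. $g=qg_+$, where $g_+$ is continuous and strictly positive on $\Omega$, and $q$ is a nonzero polynomial of degree $r\ge0$ whose zeros are simple and lie in $(-1,1)$.

Assumption 3 holds for every $C^1$ function that has only simple zeros and does not vanish at $\pm1$. Such functions form an open dense subset of $C^1(\Omega)$.

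### 2.3. *Moments.*

An affine change of variable from $x$ to $z\in[-R,R]$ gives $K(x_i,\omega)=a_i\,b(\omega)e^{z_i\omega}$. Here $b$ is continuous, and $a_i$ and $b$ are bounded away from $0$ and $\infty$. In all proofs we replace $\mathcal L$ by $b\mathcal L$ and $g$ by $bg$. This preserves the assumptions and the ratios $u_j/g(\omega_j)$, and lets us drop $b$ from the kernel. Set

$$F\tau\equiv\Big(a_i\int e^{z_i\omega}\tau(d\omega)\Big)_{i\le n},\qquad v\equiv F(\mathcal L-\mu_0),$$

and let $|\cdot|$ be the Euclidean norm.

Define $b_k\equiv\sqrt n\,(R/4)^k/k!$, and let $m$ be the largest $k$ with $b_k\ge1$. Then $m\sim\log n/(2\log\log n)$, and

$$\log b_k=(m-k)\big(\log m+O(1)\big)+O(\log m),\qquad |k-m|\le m/2.\tag{2.3}$$

Set

$$N\equiv\Big\lfloor \frac m2-\sqrt{\frac m{\log m}}\Big\rfloor,\qquad D\equiv2\Big\lceil\frac m2+\frac{2m}{\log m}\Big\rceil,\qquad \mathcal B\equiv\prod_{k=0}^{2N-1}b_k .$$

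Thus $N\sim\log n/(4\log\log n)$ and $0<D-2N=O(N/\log N)$. The main theorems are unchanged if $N$ is replaced by an equivalent sequence.

The positive constants $c,C$ may change from line to line, and $n$ is always taken large. We write $e^{O(N)}$ for a quantity between $e^{-CN}$ and $e^{CN}$. Put $s(\omega)=\sqrt{1-\omega^2}$ and $\Delta(\omega_1,\dots,\omega_M)=\prod_{i<j}|\omega_i-\omega_j|$. For the Chebyshev polynomials $T_k$, Hadamard's inequality gives

$$2^{M^2/2}\Delta(\omega_1,\dots,\omega_M)=e^{O(M)}\big|\det(T_k(\omega_j))_{k<M,\,j\le M}\big|\le e^{O(M)}M^{M/2}.\tag{2.4}$$

Finally, for a sufficiently large constant $C_0$, define

$$\mathcal E_0\equiv\{|v|^2\le C_0N,\ \|\mathcal L\|_*\le C_0N\},\qquad \mathcal E\equiv\{|v|\le N^3,\ \|\mathcal L\|_*\le e^{N^3}\}.$$

**LEMMA 2.1.** *There are an orthogonal projection $P$ of rank $2N$ on $\mathbb R^n$ and smooth functions $\psi_0,\dots,\psi_{2N-1}$ such that $PF\tau$ has coordinates $\int\psi_k\,d\tau$ in an orthonormal basis of the range of $P$. Uniformly on $\Omega^{2N}$,*

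$$|\det(\psi_k(\omega_j))|=e^{O(N)}\,\mathcal B\,2^{2N^2}\Delta(\omega_1,\dots,\omega_{2N}).$$

**LEMMA 2.2.** *Let $q_1$ be $q$ or $1$, and put $\mathbf c(\tau)=(\int T_k\,d\tau)_{k<D}$. There is a box $\mathcal C\subset\{y\in\mathbb R^D:|y|\le N^{-3}\}$, of volume at least $e^{-CN}/\mathcal B$, such that $|F(q_1\tau)|^2\le CN$ whenever $\mathbf c(\tau)\in\mathcal C$ and $\|\tau\|_*\le N^2$.*

**LEMMA 2.3.** *Assume Condition F, and let $\mu(d\omega)=q^2g_+\,d\omega$. There are functions $\hat\phi_n\to1$ uniformly on $\Omega$ such that, with $\tilde u_j\equiv u_jq(\omega_j)\hat\phi_n(\omega_j)$,*

$$\Big|\sum_j\tilde u_jp(\omega_j)-\int p\,d\mu\Big|\le o(1)\int|p|\,d\mu\tag{2.5}$$

*uniformly over $\mathcal L\in\mathcal E$ and polynomials $p$ of degree at most $2N$.*

**LEMMA 2.4.** *Suppose $\Pi(\mathcal E_0)\ge\exp(-CN^2\log N)$. Then $\Pi(\mathcal E\mid Y)\to1$ in $\mathbb P_0$ probability. For any nonrandom measurable sets $A_n\subset\mathcal E$,*

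$$\Pi(A_n\mid Y)\le e^{O_{\mathbb P_0}(N)}\,\frac{\mathbb E\big[1_{A_n}e^{-|Pv|^2/4\sigma_0^2}\big]}{\Pi(\mathcal E_0)}.$$

The four proofs are in the Appendix.

## 3. Prior mass.

Define

$$\mathcal Z\equiv\begin{cases}N^{\alpha N}/\mathcal B&\text{under Condition F},\\ N^{(2/\alpha-1)N}/\mathcal B&\text{under Condition I}.\end{cases}$$

We prove matching lower and upper bounds in terms of $\mathcal Z$. Each condition needs one preparation.

Under Condition F, fix $\beta\in(\alpha,1)$ and set

$$w(u,\omega)\equiv\Big(1\wedge\frac{N|u|}{s(\omega)|q(\omega)|}\Big)^\beta,\qquad W(\mathcal L)\equiv\sum_jw(u_j,\omega_j).$$

Since $(s|q|)^{-\beta}$ is integrable,

$$\int w\,d\nu=O(N^\beta),\qquad \mathbb E e^{\lambda W}=e^{o(N)}\quad\text{for each fixed }\lambda>0.\tag{3.1}$$

Under Condition I we use the *cells of order $M$*,

$$G_l=\{\cos t:|t-t_l^\circ|\le1/(4M)\},\qquad t_l^\circ=(l-\tfrac12)\pi/M,\quad 1\le l\le M.$$

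For any choice of $\omega_l\in G_l$,

$$\text{all singular values of }(T_k(\omega_l))_{k<M,\,l\le M}\text{ are }\asymp\sqrt M,\qquad \prod_l|G_l|=e^{O(M)}M^{-M}.\tag{3.2}$$

Indeed, at the points $\cos t_l^\circ$ the singular values lie in $[\sqrt{M/2},\sqrt M]$. Taylor expansion in the angles, as in Duffin and Eachus [1942], bounds the norm of the perturbation by $(e^{1/4}-1)\sqrt M$. The second assertion follows from $\prod_l\sin t_l^\circ=2^{1-M}$.

**THEOREM 3.1.** *Under Condition F or I, $\Pi(\mathcal E_0)\ge e^{-CN}\mathcal Z$.*

**Proof.** We add suitable jumps to a background $\zeta\sim\Pi$ and apply (2.2).

*Condition F: the background.* Divide $\Omega$ at the points $\cos(l\pi/N)$ into $N$ intervals $I_l$. On $I_l$ we have $|I_l|\asymp s/N+N^{-2}$. For polynomials of degree at most $k$, the Bernstein and Markov inequalities in $L_1$ read $\|sp'\|_1\le Ck\|p\|_1$ and $\|p'\|_1\le Ck^2\|p\|_1$ [Ditzian and Totik 1987, Chapter 8]. Hence, for $\deg p<D$,

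$$\sum_l|I_l|\Big(\max_{I_l}|p|+\int_{I_l}|p'|\Big)\le C\|p\|_1,\qquad\|p\|_\infty\le CN^2\|p\|_1.\tag{3.3}$$

Put $\zeta'=\zeta/q$, which has finite total variation by (3.1), and fix a small $\eta>0$. Let $\mathcal G$ be the event that $W(\zeta)\le C_1N$ and

$$\sup_t|\zeta'(I_l\cap[-1,t])|\le\eta|I_l|\quad\text{for every }l.\tag{3.4}$$

We claim that $\Pi(\mathcal G)\ge e^{-CN}$ when $C_1$ is large. Set

$$\Xi_l=\int_{\mathbb R\times I_l}\Big(1\wedge\frac{|u|}{\eta|I_l||q(\omega)|}\Big)d\nu .$$

Split $I_l$ into $\lceil4\Xi_l\rceil$ intervals, each contributing at most $1/4$ to this integral. On each piece, Markov's inequality shows that $\zeta'$ has total variation below $\eta|I_l|/2$ with probability at least $1/2$. By symmetry, with probability at least $1/4$ this holds and the increment also has sign opposite to the sum accumulated so far in $I_l$.

If this happens on every piece, (3.4) holds. So (3.4) has probability at least $\prod_l4^{-4\Xi_l-1}\ge e^{-CN}$, because $\sum\Xi_l\le C\int w\,d\nu$. Also $\Pi(W>C_1N)\le e^{-C_1N+o(N)}$ by (3.1). The claim follows.

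*Condition F: the added jumps.* Take $q_1=q$ in Lemma 2.2. For $\zeta\in\mathcal G$ and $y\in\mathcal C$, consider the linear functional

$$p=\sum_{k<D}p_kT_k\ \longmapsto\ \int pg_+\,d\omega-\int p\,d\zeta'+\sum_kp_ky_k .$$

By (3.3), (3.4) and integration by parts, the last two terms are at most $C(\eta+N^{-1})\|p\|_1$ in modulus. For small $\eta$, the functional is therefore strictly positive on nonzero polynomials that are nonnegative on $\Omega$. Consequently it is represented by a Gauss rule $\sum_{j\le N'}\lambda_j\delta_{\omega_j}$ with $N'=D/2$ distinct interior nodes, $\lambda_j>0$, and $\sum\lambda_j\le C$.

Let $\mathcal R(\zeta)$ be the set of configurations $S=\{(q(\omega_j)\lambda_j,\omega_j)\}$ obtained as $y$ ranges over $\mathcal C$. Adding such an $S$ to $\zeta$ gives $\mathcal L-\mu_0=q\tau$, where $\mathbf c(\tau)=y$ and $\|\tau\|_*\le C$. Thus $\mathcal L\in\mathcal E_0$.

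Apply (2.2) to

$$H(S,\zeta)=1\{\zeta\in\mathcal G,\ S\in\mathcal R(\zeta)\}\prod_{j\in S}\Big(1\wedge\frac{N|u_j|}{|q(\omega_j)|}\Big).$$

If the sum on the left of (2.2) is nonzero, then $\mathcal L\in\mathcal E_0$, and the sum is at most $e^{W(\mathcal L)}\le e^{CN}$.

On the right, use the coordinates $(\lambda_j,\omega_j)$. In these coordinates the intensity is $|q|\rho(q\lambda,\omega)\ge c\lambda^{-1-\alpha}$ for $\lambda\le C$. By the confluent Vandermonde formula and (2.4), the map to $y$ has Jacobian

$$e^{O(N)}2^{2N'^2}\Delta(\omega)^4\prod\lambda_j\le e^{CN}N^{2N'}\prod\lambda_j .$$

The ratio of the integrand to this Jacobian is at least

$$e^{-CN}N^{\alpha N'}\prod_j\frac{1\wedge N\lambda_j}{(N\lambda_j)^{2+\alpha}}\ge e^{-CN}N^{\alpha N}e^{-3N\sum\lambda_j}.$$

Integrating over $\mathcal C$ proves the theorem under Condition F.

*Condition I.* Take $q_1=1$ and put $\delta=N^{-1/\alpha}$. With probability at least $e^{-CN}$, no jump of $\zeta$ exceeds $\delta$ in modulus. Condition on this event. Since $\int_{|u|\le\delta}u^2d\nu\asymp N\delta^2\le1$, the inequalities of Markov and Doob give

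$$\sum u_j^2\le CN\delta^2,\qquad|\mathbf c(\zeta)|\le CN\delta,\qquad\|\zeta\|_*\le C$$

with conditional probability at least $1/2$. Call the combined event $\mathcal G$.

Choose one location in each cell of order $D$. For $y\in\mathcal C$, solve linearly for coefficients $u_l$ at these locations so that $\mathcal L=\zeta+\sum u_l\delta_{\omega_l}$ has $\mathbf c(\mathcal L-\mu_0)=y$. Let $\mathcal R(\zeta)$ be the set of configurations so obtained. Bessel's inequality gives $|\mathbf c(\mu_0)|\le C\le CN\delta$, where the last step uses $\alpha\ge1$. By (3.2), $\sum u_l^2\le CN\delta^2$, and so $\mathcal L\in\mathcal E_0$.

Apply (2.2) as before, now with the weight $\prod_l(1\wedge u_l^2/\delta^2)$. The sum on the left is again at most $e^{CN}1_{\mathcal E_0}$. On the right, the weight times the intensity is at least

$$e^{-CN}\delta^{-(1+\alpha)D}\prod_l(1\vee|u_l|/\delta)^{-3}\ge e^{-CN}N^{(1+1/\alpha)D}.$$

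By (3.2), the change of variables from $u$ to $y$ contributes $e^{O(N)}N^{-D/2}$, and the locations contribute $e^{O(N)}N^{-D}$. Hence $\Pi(\mathcal E_0)\ge e^{-CN}N^{(1/\alpha-1/2)D}/\mathcal B\ge e^{-CN}\mathcal Z$. ∎

Put $k_*=N$ under Condition F and $k_*=2N$ under Condition I. For a measurable set $A$ of configurations, let

$$A^+\equiv\{\mathcal L:\ \mathcal L\setminus S\in A\text{ for every set }S\text{ of }k_*\text{ jumps}\}.$$

**THEOREM 3.2.** *Under Condition F or I, uniformly in $A$,*

$$\mathbb E\big[1_{\mathcal E\cap A^+}\,e^{-|Pv|^2/4\sigma_0^2}\big]\le e^{CN}\mathcal Z\,\Pi(A)^{1/2}.$$

**Proof.** *Condition F.* Let $\mathbf p(\omega)$ be the vector of the first $N$ orthonormal polynomials of $\mu$, and set $k_N=|\mathbf p|^2$. Then $k_N(\omega)$ is the maximum of $p(\omega)^2/\int p^2d\mu$ over $\deg p<N$. The orthonormal Legendre polynomials are bounded by $Cs^{-1/2}$ [Szegő 1975, Theorem 7.3.3]. Expanding $qp$ in them gives

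$$k_N(\omega)\le\frac{CN}{s(\omega)q(\omega)^2}.\tag{3.5}$$

Comparison of $qp$ with a monic Legendre polynomial also shows that a monic $p$ of degree $k$ has $\int p^2d\mu\ge c4^{-k}$. So, for a set $S$ of $N$ jumps whose locations have Vandermonde determinant $\Delta_S$,

$$\det(\mathbf p(\omega_j))_{j\in S}^2\le e^{CN}2^{N^2}\Delta_S^2.\tag{3.6}$$

Fix $\mathcal L\in\mathcal E$. By (2.5), the matrix $\Gamma=\sum_j|\tilde u_j|\,\mathbf p(\omega_j)\mathbf p(\omega_j)^T$ satisfies $\Gamma\succeq I/2$. By the Cauchy–Binet formula,

$$\mathbb Q(S)\equiv\frac{\det(\mathbf p(\omega_j))^2_{j\in S}\prod_{j\in S}|\tilde u_j|}{\det\Gamma}$$

is a probability distribution on sets of $N$ jumps. Differentiating $\log\det\Gamma$ with respect to $\log|\tilde u_j|$ gives

$$\mathbb Q(j\in S)=|\tilde u_j|\,\mathbf p(\omega_j)^T\Gamma^{-1}\mathbf p(\omega_j)\le2|\tilde u_j|k_N(\omega_j).$$

An indicator with mean $x$ has entropy at most $Cx^\beta$. By subadditivity and (3.5), the entropy of $\mathbb Q$ is at most $CW(\mathcal L)$. Some $S$ therefore has $\mathbb Q(S)\ge e^{-CW(\mathcal L)}$. Since $\det\Gamma\ge2^{-N}$, (3.6) shows that this $S$ satisfies

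$$X_S\equiv2^{N^2}\Delta_S^2\prod_{j\in S}|u_j|\ge\exp\{-CN-CW(\mathcal L\setminus S)\}.$$

It follows that

$$1_{\mathcal E\cap A^+}\le e^{CN}\sum_{|S|=N}X_S^{2+\alpha}\,e^{CW(\mathcal L\setminus S)}\,1_A(\mathcal L\setminus S).\tag{3.7}$$

Now fix $\zeta=\mathcal L\setminus S$ and consider the map $S\mapsto Pv$. It is injective, because by Lemma 2.1 no nonzero signed measure on at most $2N$ points annihilates all the $\psi_k$. Letting the points in that lemma merge in pairs shows that its Jacobian is

$$\operatorname{Jac}(S)=e^{O(N)}\mathcal B\,2^{2N^2}\Delta_S^4\prod_{j\in S}|u_j|.$$

By Condition F and (2.4),

$$X_S^{2+\alpha}\prod_{j\in S}\rho(u_j,\omega_j)\le e^{CN}\big(2^{N^2}\Delta_S^2\big)^{2+\alpha}\prod_{j\in S}|u_j|\le e^{CN}\mathcal Z\operatorname{Jac}(S).$$

Multiply (3.7) by $e^{-|Pv|^2/4\sigma_0^2}$, apply (2.2), and change variables from $S$ to $Pv$. The Gaussian integral over $\mathbb R^{2N}$ is $e^{O(N)}$, so the result is at most $e^{CN}\mathcal Z\,\mathbb E[e^{CW}1_A]$. The Cauchy–Schwarz inequality and (3.1) finish this case.

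*Condition I.* In the $l$th cell of order $2N$, let $U_l$ be the coefficient of largest modulus, and let $R_l$ be the second largest modulus. Condition on everything except the values $U_1,\dots,U_{2N}$. These values are then independent, with densities

$$\tfrac\alpha2R_l^\alpha|u|^{-1-\alpha}1_{\{|u|>R_l\}}\le R_l^{-1}.$$

By Lemma 2.1, (2.4) and (3.2), the affine map $U\mapsto Pv$ has Jacobian $e^{O(N)}\mathcal BN^N$. The conditional expectation of $e^{-|Pv|^2/4\sigma_0^2}$ is thus at most $e^{CN}\mathcal B^{-1}N^{-N}\prod_lR_l^{-1}$.

Let $\zeta$ be $\mathcal L$ with these $2N$ jumps deleted. On $A^+$ we have $\zeta\in A$, and $R_l=R_l(\zeta)$ is the largest modulus of $\zeta$ in $G_l$. By (2.2), the law of $\zeta$ has density $\prod_lE_l$ with respect to $\Pi$, where

$$E_l\equiv\nu\big(\{|u|>R_l\}\times G_l\big)\asymp|G_l|R_l^{-\alpha}.$$

Under $\Pi$, the $E_l$ are independent standard exponential variables. The expectation in the theorem is therefore at most

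$$e^{CN}\mathcal B^{-1}N^{-N}\prod_l|G_l|^{-1/\alpha}\ \mathbb E\Big[1_A\prod_lE_l^{1+1/\alpha}\Big]\le e^{CN}\mathcal Z\,\Pi(A)^{1/2},$$

by (3.2) and the Cauchy–Schwarz inequality. ∎

## 4. Posterior jumps.

We say that a statement holds *a posteriori* if its posterior probability tends to one in $\mathbb P_0$ probability. The assumptions of Section 2.2 remain in force.

**THEOREM 4.1.** *Assume Condition F or I, and let $N^{-1}\log\Pi(A_n)\to-\infty$. Then, a posteriori, $\mathcal L\in\mathcal E$ and there is a set $S$ of $k_*$ jumps with $\mathcal L\setminus S\notin A_n$.*

**Proof.** Since $\log\mathcal B=O(N^2\log N)$, Theorem 3.1 verifies the hypothesis of Lemma 2.4. Together with Theorem 3.2, this gives

$$\Pi(\mathcal E\cap A_n^+\mid Y)\le e^{O_{\mathbb P_0}(N)}\,\Pi(A_n)^{1/2}\to0.\qquad∎$$

Fix levels $\epsilon_n>0$. In the original parametrization of Section 2.2, let $J$ be the number of jumps with $|u_j|>\epsilon_n$, and let $\Lambda_n=\nu(|u|>\epsilon_n)$ be its prior mean.

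**THEOREM 4.2.** *Assume Condition F or I. If $\Lambda_n/N\to\infty$, then for every $\eta>0$, $|J/\Lambda_n-1|<\eta$ a posteriori.*

**Proof.** Under the prior $J$ is Poisson, so $A_n=\{|J-\Lambda_n|>\eta\Lambda_n/2\}$ has probability at most $2e^{-c\Lambda_n}$. Apply Theorem 4.1, noting that $k_*=o(\Lambda_n)$. ∎

Our main result describes levels at which the prior alone supplies few jumps.

**THEOREM 4.3.** *Assume Condition F, $N\epsilon_n\to0$ and $\Lambda_n/N\to0$. List the jumps with $|u|>\epsilon_n$ as $(u_j,\cos t_j)$, where $0<t_1<\dots<t_J<\pi$. For every $\eta>0$, the following hold a posteriori.*

1. *$|J/N-1|<\eta$, and the remaining jumps have total variation less than $\eta$.*
2. *For all but $\eta N$ indices $j<J$,*

$$|N(t_{j+1}-t_j)-\pi|<\eta,\qquad|Nu_j-\pi g(\cos t_j)\sin t_j|<\eta .$$

*In particular, the empirical distribution of these $J$ locations converges weakly, in posterior probability, to the arcsine law $d\omega/(\pi\sqrt{1-\omega^2})$.*

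**Proof.** The variable $W+J$ is a Poisson sum with summands in $[0,2]$ and mean $o(N)$. Hence

$$\Pi(W+J>\eta N)\le\exp\{-\lambda\eta N+e^{2\lambda}o(N)\}\quad\text{for every }\lambda>0.$$

Theorem 4.1 therefore applies to $A_n=\{W+J>\eta_nN\}$ if $\eta_n\to0$ slowly enough. So it suffices to consider a deterministic sequence $\mathcal L\in\mathcal E$, with sets $S$ of $N$ jumps such that

$$W(\mathcal L\setminus S)+J(\mathcal L\setminus S)=o(N).\tag{4.1}$$

In this proof $j$ indexes all jumps, and $t_j=\arccos\omega_j$. Let $\mathcal H\subset L_2(\mu)$ be the space of polynomials of degree less than $N$.

*Step 1: removing cancellation.* Outside $S$, only $o(N)$ jumps have $w=1$. By (3.5) and (4.1), the other jumps outside $S$ contribute trace $o(N)$ to the quadratic form $p\mapsto\sum_{j\notin S}|\tilde u_j|p(\omega_j)^2$ on $\mathcal H$. The whole form is thus $o(1)\|p\|^2$ on a subspace $V_0$ of codimension $o(N)$.

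By (2.5), $\sum_{j\in S}\tilde u_jp(\omega_j)^2$ is positive definite on $V_0$. So $S_+=\{j\in S:\tilde u_j>0\}$ has at least $\dim V_0=N-o(N)$ elements. Let $V$ consist of the elements of $V_0$ that vanish at the locations of $S\setminus S_+$. Then $V$ has codimension $o(N)$, and

$$\sum_{j\notin S_+}|\tilde u_j|p(\omega_j)^2\le o(1)\|p\|^2,\qquad p\in V.\tag{4.2}$$

Define $T:V\to\mathbb R^{S_+}$ by $Tp=(\tilde u_j^{1/2}p(\omega_j))_j$. By (2.5) and (4.2), $\|T^*T-I\|=o(1)$. The dimensions of the two spaces differ by $o(N)$, so in Hilbert–Schmidt norm

$$\|TT^*-I\|_{HS}^2=o(N).\tag{4.3}$$

*Step 2: the locations do not crowd.* Fix $\varepsilon\in(0,1)$. Let $V_\varepsilon$ consist of the elements of $V$ of degree at most $(1-\varepsilon)N$. Let $k^\varepsilon\le k_N$ be the sum of squares of an orthonormal basis of $V_\varepsilon$. For $j\in S_+$ put $\xi_j=\tilde u_jk^\varepsilon(\omega_j)$, so that $\xi_j\le\|T\|^2=1+o(1)$.

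Let $\chi$ be a polynomial of degree at most $\varepsilon N$ with $0\le\chi\le1$ on $\Omega$. Apply (2.5) to $\chi p^2$, use (4.2), and sum over the basis. This gives

$$\sum_{S_+}\chi(\omega_j)\xi_j=\int\chi k^\varepsilon d\mu+o(N).$$

Taking $\chi=1$ shows that $\sum\xi_j\ge(1-\varepsilon)N-o(N)$. Combining these facts with (3.5), we get, uniformly in $\chi$,

$$\sum_{S_+}\chi(\omega_j)\le CN\int_0^\pi\chi(\cos t)\,dt+\varepsilon N+o(N).$$

Suppose $E\subset[0,\pi]$ has measure $o(1)$ and is a union of $o(N)$ intervals. Take $\chi(\cos t)$ to be the Fejér mean of degree $\lfloor\varepsilon N\rfloor$ of the indicator of the $1/(\varepsilon N)$-neighborhood of $E\cup(-E)$. This function has integral $o(1)$ and exceeds an absolute positive constant on $E$. Since $\varepsilon$ is arbitrary, *every such $E$ contains only $o(N)$ of the angles $t_j$, $j\in S_+$.*

*Step 3: weights and spacings.* For $p\in\mathcal H$, let $\kappa_t\in\mathcal H$ be the unit vector satisfying $\langle p,\kappa_t\rangle=p(\cos t)/k_N(\cos t)^{1/2}$. We use Lubinsky [2009, Theorems 1.1 and 2.1] in the following form. Suppose a measure on $\Omega$ has an almost everywhere positive density $\mu'$. Then

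$$\frac N{k_N(\cos t)}\to\pi\mu'(\cos t)\sin t,\qquad\langle\kappa_t,\kappa_{t+a/N}\rangle\to\frac{\sin a}a,\tag{4.4}$$

uniformly for bounded $a$ and for $\cos t$ in compact subsets of $(-1,1)$ at whose points $\mu'$ is positive and continuous.

Let $L\to\infty$ slowly, and divide $[0,\pi]$ into $N$ equal intervals. Discard from $S_+$ the angles lying in intervals that contain more than $L$ of them. Discard also those within $1/L$ of a zero of $q(\cos t)\sin t$. By Step 2, the remaining set $S_1$ has $N-o(N)$ elements.

For $p\in\mathcal H$, the function $f(t)=(qp)(\cos t)\sin t$ is a trigonometric polynomial of degree $O(N)$. Bernstein's inequality gives $\sum_{S_1}f(t_j)^2\le CLN\int_0^\pi f^2$. With (4.4), this yields $\sum_{S_1}\langle p,\kappa_{t_j}\rangle^2\le C_L\|p\|^2$. Summing over an orthonormal basis of $V^\perp$,

$$\sum_{S_1}\|\kappa_{t_j}-P_V\kappa_{t_j}\|^2\le C_L\operatorname{codim}V=o(N),\tag{4.5}$$

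provided $L$ grows slowly enough. Here $P_V$ is the projection onto $V$. We may also assume that (4.4) holds uniformly on $S_1$.

Now

$$(TT^*)_{ij}=\big(\tilde u_ik_N(\omega_i)\,\tilde u_jk_N(\omega_j)\big)^{1/2}\langle P_V\kappa_{t_i},P_V\kappa_{t_j}\rangle .$$

By (4.3) and (4.5), there is a set $S_2\subset S_1$ of size $N-o(N)$ on which the rows of $TT^*-I$ and the vectors $\kappa_{t_j}-P_V\kappa_{t_j}$ have norm $o(1)$, uniformly. Hence, uniformly for distinct $i,j\in S_2$,

$$\tilde u_jk_N(\omega_j)\to1,\qquad\langle\kappa_{t_i},\kappa_{t_j}\rangle\to0 .$$

Since $\mu'=qg$, the first limit and (4.4) give $Nu_j=(1+o(1))\pi g(\omega_j)\sin t_j$. The second gives $|t_i-t_j|\ge(\pi-o(1))/N$, because $\sin a/a>0$ for $|a|<\pi$. There are $N-o(N)$ such angles in an interval of length $\pi$. So all but $o(N)$ of their gaps equal $(\pi+o(1))/N$, and the angles are asymptotically uniform.

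Since $N\epsilon_n\to0$ and $g\ne0$ almost everywhere, all but $o(N)$ jumps of $S_2$ are counted by $J$. By (4.1), only $o(N)$ other jumps are counted. This proves that $J\sim N$, assertion 2, and the arcsine limit.

Finally, a jump not counted by $J$ satisfies $N|u_j|\le Cw(u_j,\omega_j)$. The total variation of all such jumps is thus at most $CN\epsilon_n+CW(\mathcal L\setminus S)/N=o(1)$. ∎

**REMARK 4.4.** *Theorem 4.3 determines spacings and weights, but not the position of the lattice to within $o(1/N)$. It does not bound the sizes of the $o(N)$ exceptional jumps. The range $\Lambda_n\asymp N$, finite Lévy measures and random bandwidths are not treated here.*

## 5. Examples.

### 5.1. *Symmetric Gamma Fields.*

The density $\rho=\gamma|u|^{-1}e^{-\lambda|u|}$ satisfies Condition F with $\alpha=0$, and $\Lambda_n\asymp\log(1/\epsilon_n)$. Theorem 4.3 applies whenever $\epsilon_n=o(1/N)$ and $\log(1/\epsilon_n)=o(N)$. Throughout this range of levels, the posterior count is asymptotic to $\log n/(4\log\log n)$. To first order it does not depend on $\gamma$, $\lambda$, the bandwidth or the noise level.

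### 5.2. *Symmetric Stable Fields.*

Let $\rho=\gamma|u|^{-1-\alpha}$ with $0<\alpha<2$, so that $\Lambda_n=(4\gamma/\alpha)\epsilon_n^{-\alpha}$.

**COROLLARY 5.1.** *Under the assumptions of Section 2.2, take $\epsilon_n=1/(N\log N)$. In posterior probability, $J/N\to1$ if $\alpha<1$, and $J/N\to\infty$ if $\alpha\ge1$. For $\alpha\ge1$, moreover, $J/\Lambda_n\to1$ at every level $\epsilon_n=o(1/N)$.*

**Proof.** For $\alpha<1$ we have $\Lambda_n=o(N)$, and Theorem 4.3 applies. For $\alpha\ge1$ and $\epsilon_n=o(1/N)$ we have $\Lambda_n/N\to\infty$, and Theorem 4.2 applies. ∎

The transition has a simple interpretation. Quadrature needs about $N$ jumps of order $1/N$, while the prior supplies about $N^\alpha$. For $\alpha<1$ each additional jump is expensive, so the posterior uses both its size and its location to match moments. For $\alpha\ge1$ the prior already supplies jumps in sufficient number.

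## 6. Appendix.

For a polynomial $p$ of degree at most $N^3$, the total variation of $p^2$ on $[-R,R]$ is at most $N^C\|p\|_2^2$. Assumption 1 therefore gives

$$\sum_ia_i^2p(z_i)^2\asymp n\int_{-R}^Rp^2.\tag{6.1}$$

Put $f(z)=\int e^{z\omega}d(\mathcal L-\mu_0)$, so that $v_i=a_if(z_i)$. Suppose $\|\mathcal L\|_*\le e^{N^3}$. By (2.1) and $\log n\asymp N\log N$, the function $f$ is uniformly within $n^{-2}$ of its Taylor polynomial of degree $N^3$. Hence $v$ is within $Cn^{-3/2}$ of a fixed subspace of dimension $N^3+1$, and

$$\sqrt n\,\|f\|_2\le C(|v|+1).\tag{6.2}$$

**Proof of Lemma 2.1.** The formula of Harish-Chandra [1957] and Itzykson and Zuber [1980] states that, for increasing $M$-tuples,

$$\det(e^{z_i\omega_j})=\frac{\Delta(z)\Delta(\omega)}{\prod_{k<M}k!}\int e^{\operatorname{tr}(\operatorname{diag}(z)U\operatorname{diag}(\omega)U^*)}\,dU.\tag{6.3}$$

Here $dU$ is Haar probability on the unitary group. The integral lies between $e^{-MR}$ and $e^{MR}$.

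Let $Q_k$ be the orthonormal polynomials of $\sum a_i^2\delta_{z_i}$, and let $H_k$ be the squared norms of the corresponding monic polynomials. By (6.1) and comparison with Legendre polynomials, $H_k\asymp n(R/2)^{2k}$ for $k\le D$. Thus $\sqrt{H_k}/k!\asymp2^kb_k$. The Cauchy–Binet formula gives

$$\sum_{|I|=M}\Delta(z_I)^2\prod_{i\in I}a_i^2=\prod_{k<M}H_k.\tag{6.4}$$

Let $P$ project onto the span of the orthonormal vectors $(a_iQ_k(z_i))_i$, $k<2N$. Then $\psi_k(\omega)=\sum_ia_i^2Q_k(z_i)e^{z_i\omega}$. Expand $\det(\psi_k(\omega_j))$ by Cauchy–Binet. By (6.3) all terms have the same sign, and by (6.4) their sum has modulus $e^{O(N)}\Delta(\omega)\prod_{k<2N}\sqrt{H_k}/k!$. This is the assertion. ∎

**Proof of Lemma 2.2.** Regard $F$ as acting on densities in $L_2$ of the arcsine law, with singular values $\varsigma_0\ge\varsigma_1\ge\cdots$. The product of the first $M$ is at most the Hilbert–Schmidt norm of the $M$th exterior power, whose kernel is $\det(a_ie^{z_i\omega_j})$. The monic Chebyshev polynomials have norms $\asymp2^{-k}$. So (6.3), (6.4) and the analogue of (6.4) for the arcsine law give

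$$\prod_{k<M}\varsigma_k\le e^{CN}\prod_{k<M}b_k,\qquad M\le D.$$

Since the $\varsigma_k$ decrease, it follows that

$$\prod_{k<D}(N^4\vee\varsigma_k)\le e^{CN}\prod_{k<D}(N^4\vee b_k)\le e^{CN}\mathcal B\,N^{4(D-2N)}b_{2N}^{\,m-2N+1}\le e^{CN}\mathcal B.$$

Here we used (2.3), and the fact that $b_k\ge N^4$ for $k\le2N$.

For $y\in\mathbb R^D$, let $\tau_y$ have density $y_0+2\sum_{k\ge1}y_kT_k$ with respect to the arcsine law, so that $\mathbf c(\tau_y)=y$. The map $y\mapsto F(q_1\tau_y)$ has singular values at most $C\varsigma_k$. Let $\mathcal C$ be the box with half-sides $(N^4\vee\varsigma_k)^{-1}$ along its right singular vectors. This box has the required volume, and on it $|y|\le N^{-3}$ and $|F(q_1\tau_y)|^2\le CN$.

If $\mathbf c(\tau)=y\in\mathcal C$ and $\|\tau\|_*\le N^2$, then $q_1(\tau-\tau_y)$ annihilates polynomials of degree less than $D-r$. Taylor expansion, (2.1) and (2.3) give

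$$|F(q_1(\tau-\tau_y))|\le CN^2\sqrt n\sum_{k\ge D-r}\frac{R^k}{k!}\le CN^24^Db_{D-r}=o(1).\qquad∎$$

**Proof of Lemma 2.3.** Put $k=2N+r$. Let $\phi$ be the probability density proportional to $(R^2-z^2)^k$ on $[-R,R]$, and set $\hat\phi_n(\omega)=\int e^{z\omega}\phi(z)\,dz$. Then $\hat\phi_n\to1$ uniformly on $\Omega$. Rodrigues' formula and repeated integration give

$$\|\phi^{(k-i)}\|_\infty\le C\sqrt k\,(2/R)^kk!\,\frac{(2R)^i}{i!},\qquad0\le i\le k.$$

Let $p=\sum_{l\le k}p_l\omega^l$ with $\|p\|_\infty\le1$. Its Chebyshev coefficients are at most $2$ in modulus. Since the zeros of $T_i$ lie in $\Omega$, the coefficient of $\omega^l$ in $T_i$ is at most $2^i\binom il$ in modulus. Hence $|p_l|\le2^{k+2}\binom kl$.

Integration by parts gives

$$\int p\hat\phi_n\,d(\mathcal L-\mu_0)=\sum_l(-1)^lp_l\int f\phi^{(l)}dz .$$

Also $\sum_i\binom ki(2R)^i/i!\le e^{2\sqrt{2Rk}}$. By (6.2), on $\mathcal E$ the last display is therefore at most

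$$e^{C\sqrt k}(4/R)^kk!\,\|f\|_2\le e^{C\sqrt k}N^3/b_k$$

in modulus. By (2.3), $\log b_k\sim2\sqrt{m\log m}$, so this bound tends to zero faster than every power of $N$.

Apply the bound to $qp$ with $\deg p\le2N$, and recall that $q\mu_0=\mu$. By Markov's polynomial inequality, $|p|\ge\|p\|_\infty/2$ on an interval of length $cN^{-2}$. Thus $\|p\|_\infty\le CN^6\int|p|\,d\mu$. Together with $\hat\phi_n\to1$, this proves (2.5). ∎

**Proof of Lemma 2.4.** Let $e$ be the vector of true errors, and let $\bar p(v)$ be the likelihood integrated over $\sigma$. Put

$$\ell(v)=\exp\{(\langle e,v\rangle-|v|^2/2)/\sigma_0^2\}.$$

If $\sigma_0$ is known, $\bar p(v)/\bar p(0)=\ell(v)$. Otherwise, let $\varpi$ be the prior density of $\log\sigma$. A change of variable gives

$$\bar p(v)=c_n|e-v|^{-n}\,E\,\varpi\big(\log(|e-v|/\chi_n)\big),$$

where the expectation is over a chi variable with $n$ degrees of freedom. The last factor is bounded, and is bounded below when $|e-v|^2/n$ is near $\sigma_0^2$.

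By the subspace approximation preceding (6.2), with probability tending to one,

$$\big||e|^2/n-\sigma_0^2\big|\le n^{-1/3},\qquad|\langle e,v\rangle|\le N^2|v|+1\quad\text{whenever }\|\mathcal L\|_*\le e^{N^3}.$$

On this event, expanding $n\log(|e-v|/|e|)$ shows that $\bar p(v)/\bar p(0)\asymp\ell(v)$ uniformly on $\mathcal E$. If instead $\|\mathcal L\|_*\le e^{N^3}$ and $|v|>N^3$, then $|e-v|^2\ge|e|^2+N^6/2$, and the ratio is at most $Ce^{-cN^6}$.

The tail assumption and Doob's inequality give $\mathbb E\|\mathcal L\|_*^c<\infty$ for some $c>0$. Hence $\Pi(\|\mathcal L\|_*>e^{N^3})\le Ce^{-cN^3}$. Restricting to $|\sigma-\sigma_0|\le1/n$ shows that $\bar p(0)$ is at least $c/n$ times the true likelihood. By Fubini's theorem, the integral of $\bar p(v)/\bar p(0)$ over $\{\|\mathcal L\|_*>e^{N^3}\}$ is then $O_{\mathbb P_0}(ne^{-cN^3})$.

Jensen's inequality for $\Pi(\cdot\mid\mathcal E_0)$ gives

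$$\int_{\mathcal E_0}\ell\,d\Pi\ge\Pi(\mathcal E_0)\,e^{-O_{\mathbb P_0}(N)}.$$

This dominates both contributions from outside $\mathcal E$, which proves the first assertion.

For the second, write $\ell(v)=\ell(Pv)\,\ell(v-Pv)$. The first factor is at most $\exp\{(|Pe|^2-|Pv|^2/4)/\sigma_0^2\}$, and $|Pe|^2=O_{\mathbb P_0}(N)$. The second factor has $\mathbb P_0$ mean one. Fubini's theorem and Markov's inequality give

$$\int_{A_n}\ell\,d\Pi\le e^{O_{\mathbb P_0}(N)}\,\mathbb E\big[1_{A_n}e^{-|Pv|^2/4\sigma_0^2}\big].$$

Dividing by the lower bound above completes the proof. ∎
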